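\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,times,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{Group testing and convexity:\\ why does the first moment function decrease?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In non-adaptive Bernoulli group testing, the \emph{first moment function} estimates how few positive tests a candidate set can leave unexplained, given its overlap with the defective set. The main theorem of Iliopoulos and Zadik (COLT 2021) states that this function strictly decreases, by a quantified amount at each step, at all rates between $1/2$ and the information-theoretic threshold. This note makes two contributions.
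\begin{enumerate}
\item We give a short, self-contained proof of that theorem in the whole sublinear regime. The monotonicity follows from two facts: one explicit function of a single variable is convex, and the running averages of a decreasing sequence decrease.
\item The proof gives more. The function decreases on every finite instance, at all overlaps where it is defined. The constant in the theorem becomes explicit and depends only on the rate.
\end{enumerate}
\end{abstract}

\section{Introduction}

The group testing problem goes back to Dorfman~\cite{dorfman}. Among $p$ items, an unknown set of $k$ are \emph{defective}, and a test applied to a pool of items reveals only whether the pool meets this set. One wants to identify the set from a small number $n$ of tests; see~\cite{survey} for the many variants and applications. We work in the sublinear regime $k=o(p)$ with the \emph{Bernoulli design}, which places items in pools independently, with a probability tuned so that each test is positive with probability $1/2$.

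The difficulty of an instance is measured by its \emph{rate} $R=\log_2\binom pk/n$. Exhaustive search identifies all but a vanishing fraction of the defective items whenever $R<1$~\cite{SC16}, whereas the polynomial-time guarantee of~\cite{SC18} requires $R<\ln 2$. To examine the interval in between, Iliopoulos and Zadik~\cite{IZ} looked for the \emph{Overlap Gap Property} (OGP), an obstruction to local search. Following the method of Gamarnik and Zadik~\cite{GZ} for sparse regression, they approximated the optimization landscape by an implicitly defined first moment function. Their main theorem shows that this function, unlike its counterpart in regression, remains decreasing all the way to the threshold $R=1$.

Their proof expands the defining equation between two consecutive overlaps. Two terms of the same order and of opposite signs appear, and a chain of auxiliary estimates is needed to decide which is larger. This leaves a question.

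\medskip
\emph{Is there a structural reason for the monotonicity, one that needs no asymptotic expansion?}
\medskip

We show that there is. After a suitable normalization, the two competing effects act in the same direction, and their sizes no longer have to be compared.

Later work has changed how the theorem should be interpreted. Coja-Oghlan, Gebhard, Hahn-Klimroth, Wein and Zadik~\cite{CGHWZ} gave low-degree evidence that a computational-statistical gap does exist when $k$ is a small power of $p$. In that regime, Lovig and Zadik~\cite{LZ} proved that a form of the OGP holds at rates near $1$. They did so through a different, conditional first moment function, and they refuted the conjecture of~\cite{IZ} that the landscape concentrates around the unconditional one. The monotonicity theorem does not depend on that conjecture. It is the subject of this note, and we claim nothing about the absence of the OGP. We know of no earlier proof of it other than the one in~\cite{IZ}.

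\section{Contributions}

Here we describe the result and the idea behind it. Precise statements and complete proofs are in the appendices. Numbered statements of~\cite{IZ} refer to its arXiv version.

\subsection{Monotonicity of the first moment function}

Discard every item that appears in a negative test, and let $m$ be the number of positive tests. Let $N_\ell$ count the $k$-sets of remaining items that contain exactly $\ell$ defective items. Such a set misses a given positive test with probability
\[
y_\ell=1-\e^{-t_\ell},\qquad\text{where } t_\ell=\Bigl(1-\frac{\ell}{k}\Bigr)\ln 2 .
\]
The first moment function $F(\ell/k)$ is the fraction of missed tests at which the large deviation cost equals the entropy. That is, it is the solution $x\le y_\ell$ of $m\,\alpha(x,y_\ell)=\ln N_\ell$, where $\alpha$ is the binary relative entropy.

\begin{theorem}[Informal Statement]\label{informal}
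On every instance, the ratio $F(\ell/k)/y_\ell$ strictly decreases with $\ell$ wherever it is defined, and hence so does $F(\ell/k)$. For $1/2<R<1$ this yields the main theorem of Iliopoulos and Zadik \cite[Theorems 2.2 and B.10]{IZ}, with the constant $D=(1-\sqrt R)^2/2$.
\end{theorem}

To see why, write $F(\ell/k)=u_\ell y_\ell$ and divide the defining equation by $mt_\ell$:
\[
\frac{\alpha(u_\ell y_\ell,y_\ell)}{t_\ell}=\frac{\ln N_\ell}{m t_\ell}.
\]
The right side is a multiple of the average of the first $k-\ell$ terms of a decreasing sequence, so it \emph{increases} with $\ell$. If $u_\ell$ were held fixed, the left side would be the average of an increasing function over $[0,t_\ell]$, so it would \emph{decrease} with $\ell$. The equation can only be maintained by lowering $u_\ell$. Thus $F$ falls at least in proportion to $y_\ell$, which also gives the size of each step.

\subsection{Comparison with the original proof}

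The argument of \cite[Appendices D.2 and G]{IZ} has four parts:
\begin{enumerate}
\item regularity of $F$, through the implicit function theorem (Proposition B.7);
\item a compactness argument that keeps $F(\ell/k)/y_\ell$ away from $0$ and $1$ (Lemma D.5(b));
\item a finer upper bound on $F$ with a uniform margin (Lemma D.6);
\item a two-dimensional mean value expansion, whose main terms are compared using that bound and whose error terms are then absorbed.
\end{enumerate}
None of these is used here. They are replaced by one derivative, equation~\eqref{derivative}, and the product formula for binomial coefficients, equation~\eqref{average}.

Several ingredients are not new. The two normalized quantities above already occur in Lemmas D.5 and D.6 of~\cite{IZ}, where they are bounded; our observation is that they are monotone. Our only probabilistic input to the theorem, Lemma~\ref{sizes}, is a standard estimate that corresponds to their Lemmas B.1, B.2 and D.5(a), and we prove it in full. The bound $1-u+u\ln u\ge(1-\sqrt u)^2$ used below is the familiar comparison between relative entropy and Hellinger distance.

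\appendix

\section{Organization of the appendices}

Appendix~\ref{formal} defines the model and states the results. Appendix~\ref{proofs} derives the two theorems from two lemmas, which are proved in Appendix~\ref{omitted}. Appendix~\ref{lowerproof} proves a companion bound that the main theorem does not use.

\section{Formal statement of results}\label{formal}

\subsection{The model}

A uniformly random set of $k$ of the $p$ items is defective. Each item joins each of $n$ tests independently with probability $\nu/k$, where $(1-\nu/k)^k=1/2$. A test is positive exactly when it contains a defective item. In asymptotic statements, $R$ is a constant and
\[
p\to\infty,\qquad k\to\infty,\qquad k=o(p),\qquad n=(1+o(1))\,R^{-1}\log_2\binom pk .
\]
An event holds \emph{asymptotically almost surely} (a.a.s.) if its probability tends to $1$.

An item is \emph{potentially defective} if it lies in no negative test. Let $p'$ be the number of such items and $n_{\mathrm{pos}}$ the number of positive tests. We abbreviate
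\[
q=p'-k,\qquad m=n_{\mathrm{pos}}.
\]

\subsection{Monotonicity of the first moment function}

Let $\alpha(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$, with $0\ln 0=0$. Call an integer $\ell$ an \emph{overlap} if $\max\{0,k-q\}\le\ell\le k-1$. For each overlap, set
\[
t_\ell=\Bigl(1-\frac\ell k\Bigr)\ln2,\qquad
y_\ell=1-\e^{-t_\ell}=1-2^{\ell/k-1},\qquad
N_\ell=\binom k\ell\binom q{k-\ell},\qquad
s_\ell=\frac{\ln N_\ell}{m\,t_\ell}\ge0 .
\]
The following is \cite[Definition B.6]{IZ} at the points $\ell/k$, the only points that the theorem concerns.

\begin{definition}\label{defF}
The value $F(\ell/k)=F_{p'}(\ell/k)$ of the \emph{first moment function} is the solution $x\in[0,y_\ell]$, if there is one, of
\begin{equation}\label{defining}
\alpha(x,y_\ell)=\frac{\ln N_\ell}{m}.
\end{equation}
\end{definition}

Our first statement is deterministic and makes no assumption on the rate.

\begin{theorem}\label{finite}
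Let $k,q,m$ be any positive integers.
\begin{enumerate}[(a)]
\item For an overlap $\ell$, the value $F(\ell/k)$ exists if and only if $s_\ell\le1$, and it is then unique.
\item If $\ell$ and $\ell+1$ are overlaps and $F((\ell+1)/k)$ exists, then $s_\ell<1$ and
\[
\frac{F((\ell+1)/k)}{y_{\ell+1}}<\frac{F(\ell/k)}{y_\ell},
\qquad
F\Bigl(\frac{\ell+1}k\Bigr)-F\Bigl(\frac\ell k\Bigr)\le-(1-\sqrt{s_\ell})^2\,\frac{\ln2}{2k}.
\]
\end{enumerate}
\end{theorem}

It implies the main theorem of Iliopoulos and Zadik \cite[Theorem B.10]{IZ}. In their statement, $D$ is an unspecified positive constant that may also depend on $\epsilon$.

\begin{theorem}\label{main}
Fix $\frac12<R<1$ and let $D=(1-\sqrt R)^2/2$. For every $\epsilon>0$, a.a.s.\ the following holds for all integers $0\le\ell\le(1-\epsilon)k$. The values $F(\ell/k)$ and $F((\ell+1)/k)$ exist, are unique, and satisfy
\[
F\Bigl(\frac{\ell+1}k\Bigr)-F\Bigl(\frac\ell k\Bigr)\le-D\,\frac{\ln\bigl(\frac{p'-k}{k}\bigr)}{n_{\mathrm{pos}}}<0 .
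\]
\end{theorem}

\begin{remark}
The restriction on $\ell$ serves only to keep $s_\ell$ away from $1$. Some restriction is needed even for $F$ to exist. If $k=\lfloor p^a\rfloor$, then the estimates in the proof of Lemma~\ref{sizes} give $s_{k-1}\to 2R-1+4Ra/(1-a)$ in probability, and this exceeds $1$ when $a$ is close to $1$.
\end{remark}

For completeness we also record the link between $F$ and the landscape. For a $k$-set $\sigma$ of potentially defective items, let $H(\sigma)$ count the positive tests disjoint from $\sigma$. Let $\phi(\ell)$ be the minimum of $H(\sigma)$ over those $\sigma$ with exactly $\ell$ defective items. The next statement is \cite[Theorem B.8]{IZ}, without its assumption that $k$ grows as a power of $p$.

\begin{proposition}\label{lower}
Fix $\frac12<R<1$ and let $C=3/(2R-1)$. For every $\epsilon>0$, a.a.s.\ $\phi(\ell)\ge n_{\mathrm{pos}}F(\ell/k)-C\ln k$ for all integers $0\le\ell\le(1-\epsilon)k$.
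\end{proposition}

\section{Proofs of the monotonicity theorems}\label{proofs}

We use one lemma on relative entropy and one on the size of a random instance.

\begin{lemma}\label{convex}
For $u\in[0,1]$ and $t>0$, let
\[
G(u,t)=\frac1t\,\alpha\bigl(u(1-\e^{-t}),\,1-\e^{-t}\bigr).
\]
\begin{enumerate}[(a)]
\item For fixed $t$, the function $G$ is continuous and strictly decreasing in $u$, with $G(0,t)=1$ and $G(1,t)=0$.
\item For fixed $u$, the function $G$ is non-decreasing in $t$, and $G(u,t)\ge(1-\sqrt u)^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{sizes}
Fix $\frac12<R<1$. Then $m,q\ge1$ a.a.s., and in probability
\[
\frac km\to0,\qquad \rho:=\frac{k\ln(q/k)}{m\ln2}\to2R-1 .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{finite}}

With $x=u y_\ell$, equation~\eqref{defining} reads $G(u,t_\ell)=s_\ell$. By Lemma~\ref{convex}(a), it has a solution $u_\ell\in[0,1]$ exactly when $s_\ell\le1$, and the solution is unique. This proves (a).

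For (b), write $j=k-\ell$. Since $N_\ell=\binom kj\binom qj$,
\begin{equation}\label{average}
s_\ell=\frac{k}{m\ln2}\cdot\frac1j\sum_{i=1}^{j}\ln\frac{(k-i+1)(q-i+1)}{i^2}.
\end{equation}
The summands strictly decrease with $i$, so dropping the last one raises their average. Hence $s_\ell<s_{\ell+1}\le1$, and $u_\ell$ exists. As $t_{\ell+1}<t_\ell$, Lemma~\ref{convex}(b) gives
\[
G(u_\ell,t_{\ell+1})\le G(u_\ell,t_\ell)=s_\ell<s_{\ell+1}=G(u_{\ell+1},t_{\ell+1}).
\]
Since $G$ decreases in $u$, we get $u_{\ell+1}<u_\ell$, which is the first inequality of (b).

The same lemma gives $(1-\sqrt{u_\ell})^2\le s_\ell$, that is, $u_\ell\ge(1-\sqrt{s_\ell})^2$. Also, $y_\ell-y_{\ell+1}=2^{\ell/k-1}(2^{1/k}-1)\ge\frac{\ln 2}{2k}$. Therefore
\[
F\Bigl(\frac\ell k\Bigr)-F\Bigl(\frac{\ell+1}k\Bigr)
=u_\ell y_\ell-u_{\ell+1}y_{\ell+1}
\ge u_\ell\,(y_\ell-y_{\ell+1})
\ge(1-\sqrt{s_\ell})^2\,\frac{\ln2}{2k},
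\]
which is the second. \qed

\subsection{Proof of Theorem~\ref{main}}

By Lemma~\ref{sizes}, a.a.s.\ $0<\rho<1$. In particular $q>k$, so all of $0,\dots,k-1$ are overlaps. Let $0\le\ell\le(1-\epsilon/2)k$, so that $j=k-\ell\ge\epsilon k/2$. Then
\[
N_\ell\le\Bigl(\frac{\e k}j\Bigr)^j\Bigl(\frac{\e q}j\Bigr)^j\le\Bigl(\frac{4\e^2}{\epsilon^2}\cdot\frac qk\Bigr)^j,
\qquad\text{and hence}\qquad
s_\ell\le\rho+\frac km\log_2\frac{4\e^2}{\epsilon^2}.
\]
The last bound does not involve $\ell$, and it tends in probability to $2R-1<R$. So a.a.s.\ $s_\ell\le R$ for all these $\ell$.

Once $k\ge2/\epsilon$, this range contains both $\ell$ and $\ell+1$ whenever $0\le\ell\le(1-\epsilon)k$. By Theorem~\ref{finite}, both values of $F$ exist and are unique, and
\[
F\Bigl(\frac\ell k\Bigr)-F\Bigl(\frac{\ell+1}k\Bigr)\ge D\,\frac{\ln2}k\ge D\,\frac{\rho\ln2}k=D\,\frac{\ln(q/k)}m>0,
\]
as required. \qed

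\section{Proofs omitted from Appendix~\ref{proofs}}\label{omitted}

\subsection{Proof of Lemma~\ref{convex}}

Let $y=1-\e^{-t}$. The function $\alpha(\cdot,y)$ is continuous on $[0,y]$ and has derivative $\ln\frac{x(1-y)}{y(1-x)}<0$ on $(0,y)$. Its endpoint values are $\alpha(0,y)=t$ and $\alpha(y,y)=0$. This proves (a), and also (b) for $u\in\{0,1\}$.

Now fix $0<u<1$, put $x=x(t)=u(1-\e^{-t})$, and consider
\[
g(t):=t\,G(u,t)=x\ln u+(1-x)\bigl(\ln(1-x)+t\bigr).
\]
The right side is smooth on $[0,\infty)$ and vanishes at $0$. Using $x'=u\e^{-t}$ and $1-x=1-u+x'$, we find
\begin{equation}\label{derivative}
g'(t)=1-u-x'\ln\frac{1-x}{x'}=(1-u)\Bigl(1-\frac{\ln(1+z)}z\Bigr),
\qquad\text{where } z=\frac{1-u}u\,\e^t .
\end{equation}
Here $z$ increases with $t$, and $\ln(1+z)/z$ decreases with $z$ because the logarithm is concave. So $g'$ is increasing. Its average over $[0,t]$ is $G(u,t)$, which is therefore increasing in $t$ and at least
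\[
g'(0)=1-u+2u\ln\sqrt u\ \ge\ 1-u+2u\Bigl(1-\frac1{\sqrt u}\Bigr)=(1-\sqrt u)^2,
\]
where we used $\ln v\ge1-1/v$. \qed

\subsection{Proof of Lemma~\ref{sizes}}

Let $L=\ln(p/k)$, which tends to infinity. Limits of random quantities below are in probability. From $(p/k)^k\le\binom pk\le(\e p/k)^k$ we get $n\ln2/(kL)\to1/R$. Since $m\sim\mathrm{Bin}(n,1/2)$, we have $m/n\to1/2$. Thus
\begin{equation}\label{tests}
\frac{m\ln2}{kL}\to\frac1{2R},\qquad\frac{(n-m)\ln2}{kL}\to\frac1{2R},
\end{equation}
and in particular $k/m\to0$.

Condition on the defective set and on the tests that its members join; this determines all outcomes. Each other item independently avoids the $n-m$ negative tests with probability $2^{-(n-m)/k}$. So $q$ is conditionally binomial with mean $\mu=(p-k)2^{-(n-m)/k}$, and by~\eqref{tests},
\[
\frac{\ln(\mu/k)}L=\frac{\ln(p/k-1)}L-\frac{(n-m)\ln2}{kL}\to1-\frac1{2R}>0 .
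\]
In particular $\mu\ge k$ a.a.s. By Chebyshev's inequality, the conditional probability that $|q-\mu|>\mu/2$ is at most $4/\mu$. Hence a.a.s.\ $\mu/2\le q\le2\mu$, and so $\ln(q/k)/L\to1-1/(2R)$. Dividing by the first limit in~\eqref{tests} gives $\rho\to2R-1$. \qed

\section{Proof of Proposition~\ref{lower}}\label{lowerproof}

We use the Chernoff--Hoeffding bound~\cite{hoeffding}: $\Pr[\mathrm{Bin}(m,y)\le mx]\le\e^{-m\alpha(x,y)}$ for $0<y<1$ and $0\le x\le y$.

Condition on the defective set, on all outcomes, and on the contents of the negative tests. This fixes $m$ and the potentially defective items. When $q\ge k$ we have $N_\ell\ge(q/k)^{k-\ell}$, and so $s_\ell\ge\rho$. By Theorem~\ref{main} and Lemma~\ref{sizes}, we may therefore assume that $F(\ell/k)$ exists and $Cs_\ell\ge2$ for all $0\le\ell\le(1-\epsilon)k$.

The positive tests remain independent under this conditioning. Each one misses a fixed $k$-set $\sigma$ with $\ell$ defective items with probability $\frac12(1-2^{-(k-\ell)/k})\big/\frac12=y_\ell$. Thus $H(\sigma)\sim\mathrm{Bin}(m,y_\ell)$.

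Put $x=F(\ell/k)<y_\ell$ and $b=(C\ln k)/m$. If $x<b$, there is nothing to prove for this $\ell$. Otherwise, since $\alpha(\cdot,y_\ell)$ is convex and vanishes at $y_\ell$, and since $y_\ell-x\le t_\ell$,
\[
\alpha(x-b,y_\ell)\ge\alpha(x,y_\ell)\Bigl(1+\frac b{y_\ell-x}\Bigr)\ge\frac{\ln N_\ell}m+b\,s_\ell .
\]
A union bound over the $N_\ell$ sets shows that $\phi(\ell)\le m(x-b)$ has conditional probability at most $\e^{-mbs_\ell}=k^{-Cs_\ell}\le k^{-2}$. Summing over at most $k$ values of $\ell$ finishes the proof. \qed

\end{document}
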